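# The Minimum Cost of Discrete Label-Flipping Attacks on LLM Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

Large language models (LLMs) are aligned using preference labels, which a dishonest annotator can flip. Kusaka et al. (2025) expressed the cost of steering a linear reward model to a target as a convex program, under the idealization that labels vary continuously. We determine the cost when labels must actually be flipped. To reach a target in $n$ dimensions with accuracy $\varepsilon$, the program needs one more convex constraint: the poisoned labels must have entropy at least $n\log(1/\varepsilon)$. We prove the resulting lower bound for every dataset and all but a small fraction of targets. We prove a matching upper bound for all targets simultaneously when arbitrary features are randomly perturbed. The additive error is optimal up to logarithmic factors for targets of constant margin, and it is $\tilde O(n)$ for Gaussian features. For Gaussian features we also obtain explicit asymptotic formulas, including a regime in which the cost is linear in the dataset size while the earlier lower bounds are sublinear.

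## Introduction

**Integrity of preference data.** Reinforcement learning from human feedback (RLHF) and direct preference optimization (DPO) fit a model to pairwise comparisons (Ouyang et al. 2022; Rafailov et al. 2023). The comparisons are often labeled by outside annotators. Experiments show that reversing a small share of the labels can change the behavior of the aligned model (Wang et al. 2024; Wu et al. 2025).

**The cost of label flipping.** Kusaka et al. (2025) asked how many labels an attacker must change to obtain a prescribed policy. Allowing the attacker to choose real-valued label probabilities, they reduced the question to a convex program and bounded its value from both sides. They left open what happens when labels are discrete. Yang, Xu, and Lai (2026) treat discrete flips and give a lower bound and two algorithms, with recovery guarantees that assume a successful attack exists. Neither work determines the minimum number of flips.

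**Objective.** We seek this number as a function of the data, the target and the required accuracy. Accuracy has to enter, because finitely many labelings produce only finitely many reward models.

**Contributions.** Our main result, Theorem 1, characterizes the discrete minimum cost by a convex program with an entropy constraint. Dropping that constraint recovers the program of Kusaka et al. The result allows several annotations per comparison and exponentially small $\varepsilon$. Proposition 4 shows that its error term is nearly optimal. Corollary 5 shows that, at polynomial accuracy, real flips attain the continuous optimum up to a small additive term. Theorem 6 evaluates the cost on the synthetic data of Kusaka et al. up to a factor $1+o(1)$.

## Preliminaries

Let $\phi(x,y)\in\mathbb R^n$ embed a context $x$ and an output $y$. A reward vector $r\in\mathbb R^n$ defines the reward $\langle r,\phi(x,y)\rangle$. In the Bradley–Terry model, $y$ is preferred to $z$ with probability $\sigma(\langle r,\phi(x,y)-\phi(x,z)\rangle)$, where $\sigma(t)=1/(1+e^{-t})$. The optimal KL-regularized policy is
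$$\pi_r(y\mid x)\propto\pi_{\rm ref}(y\mid x)\exp(\langle r,\phi(x,y)\rangle/\tau).$$
If $\|r'-r\|\le\varepsilon$, then $\log\pi_{r'}(y\mid x)$ and $\log\pi_r(y\mid x)$ differ by at most $(\varepsilon/\tau)\sup_z\|\phi(x,y)-\phi(x,z)\|$. We therefore measure accuracy on reward vectors.

Throughout, $\|\cdot\|$ is the Euclidean norm, $B(x,\rho)$ is a closed ball, and logarithms are natural. A minimum over the empty set is $\infty$.

## Related Works

The closest work is Kusaka et al. (2025), whose results we recall below. Yang, Xu, and Lai (2026) formulate label flipping against log-linear DPO as binary sparse approximation. Their lower bound divides the required gradient shift by a bound on the shift from one flip. Nika et al. (2025) bound the cost of a different attack, which adds new comparisons.

Discrete attacks are related to random subset sums. Lueker (1998) proved exponentially accurate approximation in one dimension, and Becchetti et al. (2022) extended it to higher dimensions with polynomial losses. Turner, Meka, and Rigollet (2020) found the sharp exponent for balancing Gaussian vectors, a problem with one target and no budget. Borgs et al. (2004) studied one-dimensional partitioning with a cardinality constraint, where an entropy threshold and a linear relaxation both appear. Borst, Dadush, and Mikulincer (2023) consider $N\ge\mathrm{poly}(n)$ log-concave vectors with a common mean $\mu$. They approximate targets near $pN\mu$ within $e^{-\Omega(pN/n)}$ using $\Theta(pN)$ vectors. Our problem requires the sharp exponent at the optimal budget, for general targets and unequal means.

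Our proofs use several known ideas:

- Reserving some variables to repair a rounded solution follows Dyer and Frieze (1989).
- Lemma 7 combines maximum-entropy counting (Barvinok and Hartigan 2010) with random linear objectives (Barvinok and Samorodnitsky 2007; Hazan and Jaakkola 2012; Barvinok 2013).
- Lemma 9 uses Fourier decay as in Hoberg and Rothvoss (2019), a Remez-type argument in the manner of Brudnyi and Ganzburg (1973) and Kovrijkine (2001), and the squaring step of Erdős and Rényi (1965).

## Threat Model

**Victim.** The victim has $N\ge2$ triplets $(x_i,y_i,z_i)$, each with $m$ binary annotations. We assume $n,m\le N$. Put
$$a_i=\phi(x_i,y_i)-\phi(x_i,z_i),\qquad \Phi=[a_1,\dots,a_N],\qquad \Omega=\{0,\tfrac1m,\dots,1\}.$$
A labeling $\theta\in\Theta_m=\Omega^N$ records the fraction of annotations that prefer each $y_i$. The embedding is fixed, and the victim minimizes
$$\mathcal L(r;\theta)=\sum_i\big[\log(1+e^{\langle r,a_i\rangle})-\theta_i\langle r,a_i\rangle\big].$$
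We write $\hat r(\theta)$ for the minimizer when it exists and is unique. With $\theta(r)=\sigma(\Phi^{\mathsf T}r)$, the gradient is $\Phi(\theta(r)-\theta)$. By convexity, $r$ is a minimizer exactly when $\Phi\theta=\Phi\theta(r)$.

**Attacker.** The attacker knows $\Phi$ and the original labeling $\theta_O\in\Theta_m$, and can change only labels. The minimum cost of reaching a target $r$ with accuracy $\varepsilon$ is
$$K_\varepsilon(r)=\min\{\|\theta-\theta_O\|_1:\ \theta\in\Theta_m,\ \|\hat r(\theta)-r\|\le\varepsilon\}.$$
The number of flipped annotations is $mK_\varepsilon(r)$.

**The continuous idealization.** Kusaka et al. replace $\Theta_m$ by $[0,1]^N$ and take $\varepsilon=0$. For the $\ell_1$ cost, their Theorem 1 gives the linear program
$$\min\{\|\theta-\theta_O\|_1:\ \theta\in[0,1]^N,\ \Phi\theta=\Phi\theta(r)\}.\tag{1}$$
With $P=\Phi^\dagger\Phi$, their Theorem 2 bounds its value below by
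$$\|P(\theta(r)-\theta_O)\|^2\big/\|P(\theta(r)-\theta_O)\|_\infty .\tag{2}$$
Their Theorem 3 bounds it above by exhibiting a fractional solution, which gives no upper bound on $K_\varepsilon$.

## Minimum Cost Attack

Let $p=(p_1,\dots,p_N)$ be a list of probability distributions on $\Omega$, and let $\bar p$ be its vector of means. With $H$ the Shannon entropy, set
$$\operatorname{cost}(p)=\sum_i\mathbb E_{w\sim p_i}|w-\theta_{O,i}|,\qquad H(p)=\sum_iH(p_i).$$
We study the convex program
$$V_h(r)=\min\{\operatorname{cost}(p):\ \Phi\bar p=\Phi\theta(r),\ H(p)\ge h\}.\tag{3}$$
Its value is convex and nondecreasing in $h$, and lies in $[0,N]$ when finite.

For $h\le0$, the value of (3) equals that of (1). Jensen's inequality gives one direction. For the other, represent each $\theta_i$ as a mixture of its two neighboring grid points, between which $|w-\theta_{O,i}|$ is affine.

The *margin* of a target is
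$$\kappa(r)=\max\{\kappa\le\tfrac12:\ \Phi\theta^\circ=\Phi\theta(r)\text{ for some }\theta^\circ\in[\kappa,1-\kappa]^N\}.$$
It is at least $\sigma(-\max_i|\langle r,a_i\rangle|)$. In particular it is always positive, and targets with bounded reward differences have constant margin.

### Fixed Embedding

All proofs are in the Appendix. An upper bound needs some condition on the features. For example, if $n=m=1$ and every $a_i$ equals $1$, fewer than $N$ rewards are attainable at any budget.

**Assumption 1.** The pairs $(a_i,\theta_{O,i})$ are independent. For some $R\ge\sqrt n$ and every $i$:

1. $\Pr[\|a_i\|>R]\le N^{-2}$;
2. $|\mathbb E\, e^{\mathrm i\langle\xi,a_i\rangle}|\le2/5$ whenever $\|\xi\|\ge1$;
3. $d_{\rm TV}(a_i,a_i+v)\le N\|v\|$ for every $v\in\mathbb R^n$.

The pairs need not be identically distributed, and each label may depend arbitrarily on its own feature vector. The assumption holds for $a_i=\bar a_i+g_i$, where the $\bar a_i$ are arbitrary fixed vectors and the $g_i$ are independent $\mathcal N(0,2I)$ noise. In that case $R=\max_i\|\bar a_i\|+O(\sqrt{n+\log N})$. Other noise levels are covered by rescaling, so $R$ is the size of the features in units of the noise.

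For a sufficiently large absolute constant $C$, define
$$\Delta(r)=\frac{C\,R\sqrt n\,\log^2N\,\log(m+1)}{\kappa(r)}.$$

**Theorem 1.** *Under Assumption 1, the following holds with probability at least $1-3/N$. Let $0<\varepsilon\le N^{-2}$, let $h=n\log(1/\varepsilon)$, and let $r_0$ satisfy $\Delta(r_0)\le N$. Then every $r\in B(r_0,N^{-2})$, outside a subset of relative volume at most $N^{-n}$, satisfies*
$$V_{h-\Delta}(r)-1\ \le\ K_\varepsilon(r)\ \le\ V_{h+\Delta}(r)+\Delta,\qquad \Delta=\Delta(r).\tag{4}$$
*If also $V_{h+\Lambda}(r)<\infty$ for some $\Lambda\ge\Delta$, then $|K_\varepsilon(r)-V_h(r)|\le(1+N/\Lambda)\Delta$.*

Thus $K_\varepsilon=V_{n\log(1/\varepsilon)}\pm O(\Delta)$ whenever $n\log(1/\varepsilon)$ is below the largest feasible entropy by a constant multiple of $N$.

Each half of (4) holds more generally. The lower bound needs no randomness.

**Theorem 2.** *Let $\Phi$ and $\theta_O$ be arbitrary, with $\|a_i\|\le R_0$ for all $i$. Let $0<\varepsilon\le\rho\le\kappa(r_0)/(NR_0)$. Then $K_\varepsilon(r_0)\ge V_0(r_0)-1$. Moreover, for each $s>0$, every $r\in B(r_0,\rho)$ outside a subset of relative volume at most $e^{-s}$ satisfies*
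$$K_\varepsilon(r)\ge V_{h'}(r)-1,\qquad h'=n\log(\rho/\varepsilon)-s-\log(m+1).$$

The upper bound has no exceptional targets, so the attacker may choose the target after seeing the data.

**Theorem 3.** *Under Assumption 1, with probability at least $1-3/N$, we have $\max_i\|a_i\|\le2R$ and*
$$K_\varepsilon(r)\le V_{n\log(1/\varepsilon)+\Delta(r)}(r)+\Delta(r)\qquad\text{for all }r\in\mathbb R^n,\ \varepsilon\in(0,1].$$

**Remark 1.** The exceptional set in Theorem 2 is necessary. A target of the form $\hat r(\theta)$ with $\theta\in\Theta_m$ is reached exactly, whereas $V_h=\infty$ for large $h$.

**Remark 2.** Program (3) has explicit lower bounds. For every $\lambda\in\mathbb R^n$ and $t>0$, Gibbs' inequality gives
$$V_h(r)\ge\langle\lambda,\Phi(\theta(r)-\theta_O)\rangle+th-t\sum_i\log\sum_{w\in\Omega}\exp\frac{\langle\lambda,a_i\rangle(w-\theta_{O,i})-|w-\theta_{O,i}|}{t}.$$
The bound (2) is the limit $t\to0$ when $\Phi^{\mathsf T}\lambda$ is $P(\theta(r)-\theta_O)$ normalized in $\ell_\infty$.

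The factor $R\sqrt n$ in $\Delta$ cannot be improved by more than logarithms.

**Proposition 4.** *There are absolute constants $C',c>0$ with the following property. Let $m=1$, $R\ge C'\sqrt n\log^{3/2}N$ and $N\ge C'R\sqrt n\log^2N$, with $2n$ dividing $N$. Some data distribution satisfying Assumption 1 has, with probability $1-O(1/N)$, a target $r$ with*
$$\kappa(r)\ge\tfrac14,\qquad V_0(r)\le \tfrac n2,\qquad K_{N^{-3}}(r)\ge cR\sqrt{n/\log N}.$$
*Consequently, Theorem 3 fails if $\Delta$ is replaced by $o(R\sqrt{n/\log N})$ for targets of margin at least $1/4$.*

### Post-Processing of an Existing Attack

Kusaka et al. propose to make a given attack $\theta_A$ cheaper by solving (1) for $r=\hat r(\theta_A)$ and rounding the solution. Under Assumption 1 the $a_i$ have densities, so $\Phi$ is almost surely injective on $\Theta_m$. Hence no other labeling gives exactly the same reward. A small tolerance, however, recovers the savings predicted by (1).

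**Corollary 5.** *On the event of Theorem 3, let $0<\varepsilon\le N^{-2}$ and $h=n\log(1/\varepsilon)$. Every target with $h+\Delta(r)\le\kappa(r)N$ satisfies*
$$V_0(r)-1\le K_\varepsilon(r)\le V_0(r)+\frac{h+2\Delta(r)}{\kappa(r)}.$$

## Analysis on Synthetic Data

We now take the synthetic model of Kusaka et al. with $m=1$. The $a_i$ are independent $\mathcal N(0,2I)$ vectors and $\theta_O=\mathbf 1$. Let $g$ be a standard normal variable and $H_{\rm b}$ the binary entropy function. Define
$$\beta(r)=\frac{\|\Phi(\theta(r)-\mathbf 1)\|}{\sqrt2\,N},\qquad \alpha(\beta,s)=\inf_{f:\mathbb R\to[0,1]}\{\mathbb Ef(g):\ \mathbb E[gf(g)]\ge\beta,\ \mathbb EH_{\rm b}(f(g))\ge s\}.$$

**Theorem 6.** *Let $N\to\infty$ with $n\log^3N=o(N)$, $\varepsilon\le N^{-2}$ and $h=n\log(1/\varepsilon)$. The target may depend on the data, and all limits are in probability. Write $\beta=\beta(r)$.*

*(a) If $\beta\to0$, $\beta N/(n\log^3N)\to\infty$ and $\log(1/\varepsilon)=O(\log N)$, then*
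$$K_\varepsilon(r)=(1+o(1))\frac{\beta N}{\sqrt{2\log(1/\beta)}}.$$

*(b) If $(\beta,h/N)$ tends to an interior point $(\beta_0,s)$ of $\{\alpha<\infty\}\subseteq\mathbb R^2$, then both bounds in (4) are $(\alpha(\beta_0,s)+o(1))N$.*

*(c) If $\beta\to e^{-z^2/2}/\sqrt{2\pi}$ for a fixed $z>0$ and $h=o(N)$, then $K_\varepsilon(r)/N\to\Pr[g>z]$. In this regime the bound (2) is $o(N)$.*

For example, Kusaka et al. generate a target by flipping each label independently with probability $0.1$. Then $\beta=(1+o(1))\sqrt{0.1\,n/N}$ as $n\to\infty$. If $n\log^6N=o(N)$, part (a) shows that
$$(1+o(1))\sqrt{\frac{0.1\,nN}{\log(N/n)}}$$
flips are necessary and sufficient to reproduce the effect of the original $0.1N$ flips to polynomial accuracy.

## Discussion

The cost of a discrete attack is set by two requirements. The labels must move $\Phi\theta$ to the right place, and the budget must allow enough labelings for one of them to land within $\varepsilon$. Program (1) captures the first requirement and program (3) captures both. At polynomial accuracy the second adds little, so the discreteness of labels gives the victim little protection when $N\gg\Delta$.

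Our results concern a fixed embedding and the $\ell_1$ cost. The constant $C$ in our proof is large, so the upper bound is of asymptotic interest. Theorem 3 proves that an attack exists and gives its cost by a convex program, but it does not give an efficient way to find the labeling. Efficient algorithms, trained embeddings and the best dependence on the margin remain open.

## Appendix: Proofs

Write $L=\log N$. For $\theta\in[0,1]^N$, let $\mathrm{Ber}(\theta)$ be the list of distributions on $\{0,1\}$ with means $\theta_i$. If $p'=(1-t)p+t\,\mathrm{Ber}(\theta)$ with $0\le t\le1$, then linearity of the cost and concavity of entropy give
$$\operatorname{cost}(p')\le\operatorname{cost}(p)+tN,\qquad H(p')\ge H(p)-tN\log(m+1).\tag{5}$$

### Proof of Theorem 1

Work on the event of Theorem 3, which gives the upper bound in (4). The condition $\Delta(r_0)\le N$ implies $\kappa(r_0)\ge2R/N$. So Theorem 2 applies with $R_0=2R$, $\rho=N^{-2}$ and $s=nL$. Since $h'\ge h-5nL\ge h-\Delta(r)$, it gives the lower bound.

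If $V_{h+\Lambda}<\infty$, convexity gives
$$V_h-V_{h-\Delta}\le V_{h+\Delta}-V_h\le\frac\Delta\Lambda(V_{h+\Lambda}-V_h)\le\frac{\Delta N}{\Lambda}.$$
Together with (4) and $\Delta\ge1$, this proves the last claim. ∎

### Proof of Theorem 2

Let $W\subseteq\Theta_m$ be a nonempty set of labelings, each of cost at most $k$ and with $\hat r(\theta)\in B(r_0,2\rho)$. We claim that
$$V_{\log|W|-\log(m+1)}(r)\le k+1\qquad\text{for every }r\in B(r_0,\rho).\tag{6}$$

Let $p$ list the marginals of the uniform distribution on $W$. Then $\operatorname{cost}(p)\le k$, and $H(p)\ge\log|W|$ by subadditivity. Also $\Phi\bar p=\Phi\bar\theta$, where $\bar\theta$ is the average of $\theta(\hat r(w))$ over $w\in W$. Let $\theta^\circ$ attain the margin of $r_0$, and put
$$\theta''=\theta^\circ+N(\theta(r)-\theta(r_0))-(N-1)(\bar\theta-\theta(r_0)).$$
Since $\sigma$ is $\frac14$-Lipschitz, $\|\theta''-\theta^\circ\|_\infty\le\frac34NR_0\rho\le\kappa(r_0)$. Hence $\theta''\in[0,1]^N$. The list $p'=(1-\frac1N)p+\frac1N\mathrm{Ber}(\theta'')$ satisfies $\Phi\bar p'=\Phi\theta(r)$, so (5) proves (6).

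Taking $W$ to consist of one optimal attack on $r_0$, if there is one, proves the first assertion.

For the second, let $W_k$ contain all labelings of cost at most $k$ with $\hat r(\theta)\in B(r_0,2\rho)$. Let $k^*$ be the least $k$ with $|W_k|>e^{-s}(\rho/\varepsilon)^n$, possibly $\infty$. The targets in $B(r_0,\rho)$ with $K_\varepsilon(r)<k^*$ are covered by at most $e^{-s}(\rho/\varepsilon)^n$ balls of radius $\varepsilon$. They therefore have relative volume at most $e^{-s}$. Every other target has $K_\varepsilon(r)\ge k^*$. If $k^*$ is finite, (6) gives $k^*\ge V_{h'}(r)-1$. ∎

### Proof of Theorem 3

If $\Delta(r)>N\log(m+1)$, the program in the claimed bound is infeasible and the bound is trivial. We may therefore assume $N\ge CR\sqrt nL^2$, since otherwise only the norm bound remains, and it follows from Assumption 1. Set
$$\delta=N^{-3},\qquad D=10R\sqrt n\,L,\qquad M=2\lceil 5\cdot10^4DL\rceil.$$
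For large $C$, the number $N$ is large and $M\le N/100$. Also $D\ge10nL$ and $N^{1000n}\le e^{M/1000}$. The volume $\omega_n$ of the unit ball satisfies $N^{-n}\le\omega_n\le2^n$.

**A change of model.** Let $a_i^0$ have the law of $a_i$ conditioned on $\|a_i\|\le R$. Let $U_i$ be independent and uniform in $B(0,\delta)$. Assumption 1 gives $d_{\rm TV}(a_i^0+U_i,a_i)\le2N^{-2}$. Replace $a_i$ by $a_i^0+U_i$, and draw its label from the original conditional law given the feature vector. This changes the law of the dataset by at most $2/N$ in total variation. It therefore suffices to bound the failure probability by $1/N$ in the new model.

In the new model,
$$\|a_i\|\le2R,\qquad a_i\text{ has density at most }N^{4n},\qquad \mathbb E\cos\langle\xi,a_i\rangle\le\tfrac12\ \text{ for }\|\xi\|\ge1.\tag{7}$$
Call $i$ *regular* if its observed label has conditional probability at least $N^{-4}$ given $a_i^0$. All indices are regular except with probability $N(m+1)N^{-4}\le2N^{-2}$.

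We use four lemmas, which are proved in the next subsections. The first converts entropy into a number of approximate solutions.

**Lemma 7.** *Consider at most $N$ finite sets $\Omega_i$, each of size at most $2N$, where $N\ge36$. Let $p_i$ be a distribution on $\Omega_i$, and let $v_i:\Omega_i\to\mathbb R^d$ have image of diameter at most $\varrho$. Then at least $N^{-14d}\exp(\sum_iH(p_i))$ tuples $w\in\prod_i\Omega_i$ satisfy*
$$\Big\|\sum_iv_i(w_i)-\sum_i\mathbb E_{p_i}v_i\Big\|\le\varrho\sqrt d.$$

The second shows that these solutions are well spread. For $I\subseteq[N]$, $z\in\mathbb R^n$ and $k\ge0$, let
$$S(I,z,k)=\Big\{w\in\Omega^I:\ \sum_{i\in I}|w_i-\theta_{O,i}|\le k,\ \Big\|\sum_{i\in I}w_ia_i^0-z\Big\|\le D-2\Big\}.$$
When $S=S(I,z,k)$ is nonempty, put
$$\varepsilon_S=|S|^{-1/n},\qquad T(I,z,k)=\bigcup_{w\in S}B\Big(\sum_{i\in I}w_ia_i-z,\ \varepsilon_S\Big)\subseteq B(0,D).$$

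**Lemma 8.** *Fix $I,z,k$. The probability that all $i\in I$ are regular, $S\neq\emptyset$ and $\operatorname{vol}T(I,z,k)<e^{-M/20}$ is at most $e^{-M/40}$.*

The third fills the remaining gaps using a few reserved labels. Write $\Sigma(J)$ for the set of subset sums of $(a_i)_{i\in J}$.

**Lemma 9.** *Fix a compact set $T\subseteq B(0,D)$ of volume at least $e^{-M/20}$, and disjoint index sets $J_1,J_2$ of size at least $M$. Put $z_1=\frac12\sum_{i\in J_1}a_i$. With probability at least $1-e^{-M/40}$,*
$$\operatorname{vol}\big(B(z_1,D)\setminus(T+\Sigma(J_1\cup J_2))\big)\le e^{-N^2}.\tag{8}$$

The fourth passes from gradients to rewards.

**Lemma 10.** *With probability at least $1-e^{-N/100}$,*
$$\#\{i:|\langle u,a_i\rangle|\ge\tfrac14\}\ge N/10\qquad\text{for every unit vector }u.\tag{9}$$
*On this event, for all $r$, $\theta\in[0,1]^N$ and $\varepsilon\in(0,1]$, the inequality $\|\Phi(\theta-\theta(r))\|\le\varepsilon e^{-15/\kappa(r)}/N$ implies that $\hat r(\theta)$ exists and lies in $B(r,\varepsilon)$.*

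We now prove the theorem.

**Step 1: an event that does not depend on the target.** Call a partition $(I,J_1,J_2)$ of $[N]$ *balanced* if $|J_1|$ and $|J_2|$ are within $6\sqrt n$ of $2M$. Both sizes then lie in $[M,3M]$. Fix a $1$-net $\mathcal Z$ of $B(0,2RN)$ of size at most $N^{2n}$.

Call a balanced partition *bad* if all $i\in I$ are regular and (8) fails for $T=T(I,z,k)$, for some $z\in\mathcal Z$ and $k\in\{0,\dots,N\}$ with $S(I,z,k)\ne\emptyset$. The data indexed by $I$ are independent of the remaining data. By Lemmas 8 and 9, a fixed balanced partition is bad with probability at most
$$2(N+1)N^{2n}e^{-M/40}\le e^{-M/50}.$$
By Markov's inequality, the fraction of bad balanced partitions is at most $e^{-M/100}$, except with probability $e^{-M/100}$.

Assume from now on that this bound on the fraction holds, that all indices are regular, and that (9) holds. These events together fail with probability less than $1/N$. The rest of the proof is deterministic.

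**Step 2: making room for the reserved labels.** Fix $r$ and $\varepsilon$. Write $h=n\log(1/\varepsilon)$, $b=\Phi\theta(r)$, $\kappa=\kappa(r)$ and $\Delta=\Delta(r)$. We may assume that $V_{h+\Delta}(r)$ is finite, with optimal solution $p$. Then $\Delta\le N\log(m+1)$, so $M/\kappa\le N/100$ for large $C$.

Let $\theta^\circ$ attain the margin of $r$, and put
$$\gamma=\frac{4M}N,\qquad t=\frac{\gamma}{(1-\gamma)\kappa}\le\frac{5M}{\kappa N},\qquad p'=(1-t)p+t\,\mathrm{Ber}\big(\theta^\circ+\kappa(\theta^\circ-\tfrac14\mathbf 1)\big).$$
The argument of $\mathrm{Ber}$ lies in $[0,1]^N$. The mean $x=\bar p'$ satisfies $\Phi x=b+t\kappa(b-\frac14\Phi\mathbf 1)$, and hence
$$(1-\gamma)\Phi x+\tfrac\gamma4\Phi\mathbf 1=b.\tag{10}$$

**Step 3: choosing the partition.** Apply Lemma 7 with $\Omega_i=\{0,1,2\}$, whose elements stand for membership in $I,J_1,J_2$. Use the distribution $(1-\gamma,\gamma/2,\gamma/2)$, of entropy $H_\gamma$, and the vectors
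$$v_i(0)=(x_ia_i,0,0),\qquad v_i(1)=(a_i/2,R,0),\qquad v_i(2)=(0,0,R).$$
Here $d=n+2\le3n$ and $\varrho=3R$. By (10), the expected sum is $(b,2MR,2MR)$. So at least $e^{NH_\gamma}N^{-42n}$ partitions are balanced and satisfy
$$\Big\|\sum_{i\in I}x_ia_i+z_1-b\Big\|\le6R\sqrt n.\tag{11}$$

Under the product distribution, a balanced partition has probability
$$e^{-NH_\gamma}\Big(\frac{\gamma}{2(1-\gamma)}\Big)^{|J_1|+|J_2|-4M}\ge e^{-NH_\gamma}N^{-12n}.$$
Hence there are at most $e^{NH_\gamma}N^{12n}$ balanced partitions. The fraction of them satisfying (11) is at least $N^{-54n}>e^{-M/100}$. We can therefore fix one that satisfies (11) and is not bad.

**Step 4: constructing the attack.** Choose $z\in\mathcal Z$ within distance $1$ of $\sum_{i\in I}x_ia_i$. Let
$$k=\min\{N,\lceil\operatorname{cost}(p')+2\sqrt n\rceil\},\qquad S=S(I,z,k).$$
Apply Lemma 7 to $(p_i')_{i\in I}$ and $v_i(w)=(wa_i^0,\,R|w-\theta_{O,i}|)$, with $d=n+1\le2n$ and $\varrho=\sqrt2R$. Each resulting tuple has cost at most $k$, and
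$$\Big\|\sum_{i\in I}w_ia_i^0-z\Big\|\le2R\sqrt n+N\delta+1\le D-2.$$
So each belongs to $S$. Using (5) and $|J_1\cup J_2|\le6M$, we obtain for large $C$
$$\log|S|\ge h+\Delta-\Big(\frac{5M}\kappa+6M\Big)\log(m+1)-28nL\ge h+\frac{15n}\kappa+n\log(2N).$$
Equivalently, $2\varepsilon_S\le\varepsilon e^{-15/\kappa}/N$.

By (11), the ball $B(b-z,\varepsilon_S)$ lies in $B(z_1,D)$. Its volume is $\omega_n/|S|\ge N^{-n}(N+1)^{-N}>e^{-N^2}$. By (8), it meets $T(I,z,k)+\Sigma(J_1\cup J_2)$. Thus some $w\in S$ extends, by values in $\{0,1\}$ on $J_1\cup J_2$, to a labeling $\theta\in\Theta_m$ with $\|\Phi\theta-b\|\le2\varepsilon_S$.

Lemma 10 gives $\|\hat r(\theta)-r\|\le\varepsilon$. Finally, (5) gives
$$\|\theta-\theta_O\|_1\le k+6M\le\operatorname{cost}(p)+12M/\kappa\le V_{h+\Delta}(r)+\Delta.\qquad∎$$

### Proof of Lemma 7

Translate each $v_i$ so that $\mathbb E_{p_i}v_i=0$. Passing to the span of the vectors $v_i(j)$, we may assume that the differences $v_i(j)-v_i(j')$ span $\mathbb R^d$. If the span is zero, every tuple qualifies and we are done. Write $H=\sum_iH(p_i)$.

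Let $G_{ij}$ be independent standard Gumbel variables, with distribution function $\exp(-e^{-t})$. Consider the linear program
$$\max\sum_{i,j}G_{ij}y_{ij}\quad\text{s.t.}\quad y\ge0,\quad\sum_jy_{ij}=1\ \text{ for all }i,\quad\sum_{i,j}y_{ij}v_i(j)=0.$$
It is bounded, $y=p$ is feasible, and the equality constraints are linearly independent. So it has an optimal basis $\mathcal B$. This is a feasible basis whose multipliers $(t_i),\lambda$ satisfy $t_i\ge G_{ij}+\langle\lambda,v_i(j)\rangle$ for all $(i,j)$, with equality on $\mathcal B$. The event $\mathcal E$ that all $|G_{ij}|\le4L$ has probability at least $1-4N^{-2}\ge\frac12$.

Feasibility of a basis does not depend on the $G_{ij}$. Fix a feasible basis $\mathcal B$ with basic solution $y$. Every index $i$ occurs in $\mathcal B$, and there are $d$ more pairs than indices. So the set $Q$ of indices occurring more than once has size at most $d$. The pairs of $\mathcal B$ with $i\in Q$ form a set $\mathcal B_0$ of size $|Q|+d\le2d$. Each $i\notin Q$ occurs in a single pair $(i,w_i)$.

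We bound the probability that $\mathcal E$ holds and $\mathcal B$ is optimal. Condition on all $G_{ij}$ with $i\in Q$. The equations indexed by $\mathcal B_0$ form a nonsingular system in $(t_i)_{i\in Q}$ and $\lambda$, so $\lambda$ is now fixed. Let $q_i$ be the distribution on $\Omega_i$ with $q_i(j)\propto e^{\langle\lambda,v_i(j)\rangle}$.

Optimality requires that $j$ maximize $G_{ij}+\langle\lambda,v_i(j)\rangle$ for every $(i,j)\in\mathcal B$. On $\mathcal E$, this forces $q_i(j)\ge1/(2N^9)$ for $(i,j)\in\mathcal B_0$. We may assume this inequality, since otherwise the conditional probability is zero. For the indices outside $Q$, the Gumbel-max identity shows that the requirement has probability $\prod_{i\notin Q}q_i(w_i)$.

The sum $\sum_{i,j}y_{ij}\log q_i(j)$ has the same value at every feasible point. At the point $p$, it is at most $-H$ by Gibbs' inequality. Therefore
$$\sum_{i\notin Q}\log q_i(w_i)\le-H-\sum_{(i,j)\in\mathcal B_0}y_{ij}\log q_i(j)\le-H+d\log(2N^9).$$
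Since some basis is always optimal, there are at least $\frac12e^H(2N^9)^{-d}$ feasible bases.

For each feasible basis, complete $(w_i)_{i\notin Q}$ by drawing $w_i$ from $(y_{ij})_j$, independently for $i\in Q$. Then $\sum_iv_i(w_i)$ has mean zero and expected squared norm at most $d\varrho^2$. So some completion satisfies the required inequality. The completed tuple and $\mathcal B_0$ determine $\mathcal B$, and there are at most $(3N^2)^{2d}$ choices of $\mathcal B_0$. The number of distinct tuples is thus at least $e^H(36N^{13})^{-d}\ge e^HN^{-14d}$. ∎

### Proof of Lemma 8

Condition on $(a_i^0,\theta_{O,i})_{i\in I}$, which determines $S$ and regularity. Assume that $S\ne\emptyset$ and that all $i\in I$ are regular. The $U_i$ remain independent. By Bayes' rule, their densities are at most $N^4$ times the uniform density.

Distinct $w,w'\in S$ differ by at least $1/m$ in some coordinate $i$. Conditioning on the other $U_j$ shows that their two balls meet with probability at most
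$$N^4(2m\varepsilon_S/\delta)^n\le N^{9n}/|S|.$$
Let $\nu(y)$ count the balls that contain $y$. Then $\int\nu=\omega_n$ and $\mathbb E\int\nu^2\le\omega_n(1+N^{9n})$. Cauchy–Schwarz gives $\operatorname{vol}T\ge\omega_n^2/\int\nu^2$. By Markov's inequality,
$$\Pr[\operatorname{vol}T<e^{-M/20}]\le(1+N^{9n})\,\omega_n^{-1}e^{-M/20}\le e^{-M/40}.\qquad∎$$

### Proof of Lemma 9

**Step 1: approximation by a band-limited function.** Let $\mu$ be the law of $\sum_{i\in J_1}(s_i-\frac12)a_i$ for independent uniform bits $s_i$, with the $a_i$ held fixed. Put
$$F=(\mathbf 1_T/\operatorname{vol}T)*\mu,\qquad Y=\{F>0\}=T+\Sigma(J_1)-z_1.$$
Let $G$ be the inverse Fourier transform of $\hat F\,\mathbf 1_{B(0,1)}$. It is real and smooth. Since $|\hat F|\le1$, its derivatives of every order along any unit direction are bounded by $(2\pi)^{-n}\omega_n\le1$.

We have $\hat\mu(\xi)=\prod_{i\in J_1}\cos(\langle\xi,a_i\rangle/2)$. By (7), $\mathbb E|\hat\mu(\xi)|^2\le(3/4)^M$ for $\|\xi\|\ge1$. Plancherel's theorem then gives $\mathbb E\|F-G\|_{L^2}^2\le(3/4)^Me^{M/20}$. Except with probability $e^{-M/30}$, we therefore have
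$$\|F-G\|_{L^2}^2\le e^{-M/5}.\tag{12}$$

Fix $(a_i)_{i\in J_1}$ satisfying (12), and define
$$Z=\{|G|\le e^{-M/20}\},\qquad X=\{|F-G|>e^{-M/20}\}.$$
Then $\mathbb R^n\setminus Y\subseteq Z\cup X$ and $\operatorname{vol}X\le e^{-M/10}$.

Lemma 7, applied to uniform bits, gives $\mu(B(0,2R\sqrt n))\ge N^{-14n}$. So $F$ has mass at least $N^{-14n}$ in $B(0,2D)$, a ball of volume at most $N^n$. By (12) and Cauchy–Schwarz, the integral of $G$ over this ball is at least $N^{-15n}$. Hence
$$G(x_0)\ge N^{-16n}\qquad\text{for some }x_0\in B(0,2D).$$

**Step 2: the set $Z$ is thin.** Let $\eta=N^{-6}$. We claim that, for every unit vector $u$, the set $\{s\in[0,5D]:x_0+su\in Z\}$ has length less than $\eta$.

Suppose not, and let $d=\lceil40D\rceil$. Choosing greedily, we find $d$ points in this set at mutual distances at least $\eta/d$. Interpolate $s\mapsto G(x_0+su)$ at these points and evaluate at $s=0$. Lagrange's formula with remainder gives
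$$|G(x_0)|\le e^{-M/20}\,d\Big(\frac{5Dd}\eta\Big)^{d-1}+\frac{(5D)^d}{d!}\le e^{-M/20}N^{8d}+e^{-d}\le e^{-M/40}+N^{-400n}.$$
This contradicts $G(x_0)\ge N^{-16n}$ and proves the claim.

Now let $B'\subseteq B(0,3D)$ be a ball of radius $\delta$. We show that $Z$ occupies at most a quarter of $B'$. Let $B''$ be the concentric ball of radius $(1-\frac1{8n})\delta$, and use polar coordinates about $x_0$. The rays that miss $B''$ account for at most $\operatorname{vol}(B'\setminus B'')\le\frac18\operatorname{vol}B'$.

Every other ray meets $B'$ in an interval $[s_-,s_+]\subseteq[0,5D]$ of length at least $\delta/(8n)$. Under the weight $s^{n-1}ds$, this interval has mass at least $\delta s_+^{n-1}/(8n^2)$. Its intersection with $Z$ has mass at most $\eta s_+^{n-1}$. The ratio is at most $8n^2\eta/\delta\le\frac18$. Thus $\operatorname{vol}(Z\cap B')\le\frac14\operatorname{vol}B'$.

**Step 3: covering most points.** Let $y\in B(0,2D)$ and $i\in J_2$. Given $a_i^0$, the point $y-a_i$ is uniform in a ball of radius $\delta$ inside $B(0,3D)$. By Step 2 and (7),
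$$\Pr[y-a_i\notin Y]\le\tfrac14+N^{4n}e^{-M/10}\le\tfrac12.$$
Take $J'\subseteq J_2$ of size $M/2$, and put $W_0=B(0,2D)\setminus(Y+\Sigma(J'))$. By independence, $\mathbb E\operatorname{vol}W_0\le N^n2^{-M/2}$. So $\operatorname{vol}W_0\le e^{-M/5}$ except with probability $e^{-M/10}$.

**Step 4: squaring the uncovered volume.** Take $\ell=\lceil2\log_2N\rceil$ distinct indices $i_1,\dots,i_\ell\in J_2\setminus J'$. Define $W_j=W_{j-1}\cap(W_{j-1}+a_{i_j})$. The density bound in (7) gives
$$\mathbb E[\operatorname{vol}W_j\mid W_{j-1}]\le N^{4n}(\operatorname{vol}W_{j-1})^2.$$
Except with probability $\ell e^{-M/20}$, we have $\operatorname{vol}W_j\le e^{M/10}(\operatorname{vol}W_{j-1})^2$ for every $j$. In that case
$$e^{M/10}\operatorname{vol}W_\ell\le(e^{-M/10})^{2^\ell}\le e^{-N^2}.$$

Suppose that $y\in B(0,D)$ lies outside $Y+\Sigma(J_2)$. Since $2R\ell\le D$, subtracting any subset sum of $a_{i_1},\dots,a_{i_\ell}$ from $y$ gives a point of $W_0$. Hence $y\in W_\ell$. Translating by $z_1$ proves (8). The total failure probability is at most $e^{-M/30}+e^{-M/10}+\ell e^{-M/20}\le e^{-M/40}$. ∎

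### Proof of Lemma 10

Fix a unit vector $u$. Since $\cos t\ge\frac78$ for $|t|\le\frac12$, (7) gives $\Pr[|\langle u,a_i\rangle|>\frac12]\ge\frac15$. By Hoeffding's inequality, at least $N/10$ indices satisfy $|\langle u,a_i\rangle|>\frac12$, except with probability $e^{-N/50}$. A union bound over a $1/(8R)$-net of the sphere, of size at most $N^n$, proves (9).

Let $\theta^\circ$ attain the margin $\kappa=\kappa(r)$. Then $r$ minimizes $\mathcal L(\cdot;\theta^\circ)$, so
$$\kappa\sum_i|\langle r,a_i\rangle|\le\mathcal L(r;\theta^\circ)\le\mathcal L(0;\theta^\circ)=N\log2.$$
Hence at most $N/20$ indices have $|\langle r,a_i\rangle|>14/\kappa$. For every other index and every $r'\in B(r,\varepsilon/(2R))$, we have $\sigma'(\langle r',a_i\rangle)\ge\frac14e^{-15/\kappa}$.

By (9), the Hessian of $\mathcal L(\cdot;\theta)$ on this ball is at least
$$\frac N{20}\cdot\frac1{16}\cdot\frac14\,e^{-15/\kappa}I\succeq e^{-15/\kappa}I.$$
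The gradient at $r$ has norm less than $e^{-15/\kappa}\varepsilon/(2R)$. So the outward radial derivative is positive on the boundary of the ball, and the convex loss has a minimizer inside. The minimizer is unique because (9) implies that $\Phi$ has rank $n$. ∎

### Proof of Corollary 5

Let $p$ be optimal for $V_0(r)$, and let $\theta^\circ$ attain the margin $\kappa$. Since $H(\mathrm{Ber}(\theta^\circ))\ge\kappa N$, the feasible list $(1-t)p+t\,\mathrm{Ber}(\theta^\circ)$ has entropy at least $t\kappa N$. By (5),
$$V_{h''}(r)\le V_0(r)+h''/\kappa\qquad\text{for }0\le h''\le\kappa N.\tag{13}$$
Theorem 3 now gives the upper bound. As in the proof of Theorem 1, $\Delta(r)\le N$ allows us to apply Theorem 2 with $r_0=r$ and $\rho=N^{-2}$. Its first assertion is the lower bound. ∎

### Proof of Proposition 4

Split the indices into $n$ groups of equal size. In group $j$, let $a_i=\frac R2e_j+g_i$ with independent $g_i\sim\mathcal N(0,2I)$. Label half of each group $0$ and the other half $1$. Assumption 1 holds for large $C'$. By Lemma 10 and the change of model, (9) and $\max_i\|a_i\|\le2R$ hold with probability $1-O(1/N)$. Write $\Gamma=[g_1,\dots,g_N]$.

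Obtain $\theta'$ from $\theta_O$ by changing one $0$ in each group to $\frac12$. With probability $1-O(1/N)$,
$$\|\Phi(\theta'-\tfrac12\mathbf 1)\|\le R\sqrt n/4+O\big(\sqrt{N(n+L)}\big)\le N/160.$$
By (9), $\|\Phi^{\mathsf T}u\|_1\ge N\|u\|/40$ for all $u$. Thus $\Phi[-\frac14,\frac14]^N$ contains $B(0,N/160)$, and $\Phi\theta'=\Phi\theta^\circ$ for some $\theta^\circ\in[\frac14,\frac34]^N$. The loss $\mathcal L(\cdot;\theta^\circ)$ is coercive. Its minimizer $r$ has $\kappa(r)\ge\frac14$ and $V_0(r)\le n/2$.

Suppose that $\theta\in\{0,1\}^N$ makes $k$ flips and satisfies $\|\hat r(\theta)-r\|\le N^{-3}$. Put $x=\theta-\theta'$. Then $\|\Phi x\|\le NR^2N^{-3}\le1$. The sum of $x$ over each group lies in $\mathbb Z+\frac12$, so
$$\|\Gamma x\|\ge R\sqrt n/4-1.$$

The vector $x$ has at most $k+n$ nonzero entries, all in $[-1,1]$. A standard Gaussian $n\times s$ matrix has operator norm above $\sqrt n+\sqrt s+t$ with probability at most $e^{-t^2/2}$. By a union bound, with probability $1-O(1/N)$, every submatrix of $\Gamma$ with $s\ge n$ columns has norm $O(\sqrt{sL})$. Hence $\|\Gamma x\|=O((k+n)\sqrt L)$. For large $C'$, this gives $k\ge cR\sqrt{n/L}$.

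If Theorem 3 held with $\Delta'=o(R\sqrt{n/L})$ in place of $\Delta$, then (13) would give $K_{N^{-3}}(r)\le n/2+12nL+5\Delta'$. Since $nL\le R\sqrt{n/L}/C'$, this is a contradiction for large $C'$. ∎

### Proof of Theorem 6

We use the following standard consequence of Gordon's (1985) comparison inequalities and Gaussian concentration. Let $A$ be a standard Gaussian $n\times N$ matrix, and let $X\subseteq B(0,\varrho)\subseteq\mathbb R^N$ be compact and nonempty. Put $w(X)=\mathbb E\max_{x\in X}\langle\mathbf g,x\rangle$, where $\mathbf g\sim\mathcal N(0,I_N)$. With probability at least $1-2e^{-t^2/2}$,
$$\Big|\max_{x\in X}\langle u,Ax\rangle-w(X)\Big|\le\varrho(\sqrt n+t)\qquad\text{for all unit }u.\tag{14}$$
For convex $X$, the set $AX$ therefore lies between the centered balls of radii $w(X)\pm\varrho(\sqrt n+t)$. We take $t=2\sqrt L$, which allows a union bound over $O(N)$ sets.

Put $A=-\Phi/\sqrt2$ and $v=A(\mathbf 1-\theta(r))$, so that $\|v\|=\beta N$. Then $V_h(r)\le k$ exactly when $v\in AX_{k,h}$, where
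$$X_{k,h}=\Big\{x\in[0,1]^N:\ \sum_ix_i\le k,\ \sum_iH_{\rm b}(x_i)\ge h\Big\}\subseteq B(0,\sqrt k).$$

In all three parts, the limit of $\beta$ is less than $1/\sqrt{2\pi}$. Since $w([\kappa,1-\kappa]^N)=(1-2\kappa)N/\sqrt{2\pi}$, (14) bounds $\kappa(r)$ below by a positive constant. With $R=O(\sqrt{n+L})$, we get $\Delta=O(nL^{5/2})=o(N)$.

**(a)** For integer $k$, $w(X_{k,0})$ is the expected sum of the positive parts of the $k$ largest coordinates of $\mathbf g$. By the standard estimate for Gaussian order statistics, it equals $(1+o(1))k\sqrt{2\log(N/k)}$ for $1\le k=o(N)$.

Let $k_0=\beta N/\sqrt{2\log(1/\beta)}$. The hypotheses give $k_0/(nL^{5/2})\to\infty$ and $\log(N/k_0)\sim\log(1/\beta)$. Fix $\eta\in(0,1)$. For $k=\lceil(1\pm\eta)k_0\rceil$, the width is $(1\pm\eta+o(1))\beta N$, and the error in (14) is $o(k_0)$. Hence $V_0(r)=(1+o(1))k_0$. Corollary 5 gives the same for $K_\varepsilon(r)$.

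**(b)** Fix a small $\eta>0$. For the lower bound, let $a<\alpha(\beta_0-\eta,s-\eta)$ and $X=X_{aN,(s-\eta)N}$. If $X$ is nonempty, let $x^*$ be a measurable maximizer of $\langle\mathbf g,x\rangle$ on $X$, and define
$$f(y)=\frac1N\sum_i\mathbb E[x_i^*\mid g_i=y].$$
Then $\mathbb Ef(g)\le a$ and $\mathbb E[gf(g)]=w(X)/N$. Jensen's inequality gives $\mathbb EH_{\rm b}(f(g))\ge s-\eta$. The choice of $a$ therefore forces $w(X)<(\beta_0-\eta)N$. By (14), $v\notin AX$ with probability tending to one, and then $V_{h-\Delta}(r)>aN$.

For the upper bound, take $f$ feasible for $\alpha(\beta_0+\eta,s+\eta)$ and within $\eta$ of the infimum. Let $a=\mathbb Ef(g)+\eta$ and $X=X_{aN,(s+\eta/2)N}$. By the law of large numbers, $(f(g_i))_i\in X$ with probability tending to one. By Cauchy–Schwarz, the complementary event contributes $o(N)$ to the expectations, so $w(X)\ge(\beta_0+\eta-o(1))N$. By (14), $v\in AX$ with probability tending to one, and then $V_{h+\Delta}(r)\le aN$.

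The function $\alpha$ is convex, hence continuous at $(\beta_0,s)$. Letting $\eta\to0$ proves (b).

**(c)** Let $\beta_0=e^{-z^2/2}/\sqrt{2\pi}$. Every $f$ feasible for $\alpha(\beta_0,0)$ satisfies
$$\beta_0-z\,\mathbb Ef(g)\le\mathbb E(g-z)_+=\beta_0-z\Pr[g>z],$$
with equality for the indicator of $(z,\infty)$. So $\alpha(\beta_0,0)=\Pr[g>z]$. Mixing the indicator of $(0,\infty)$ with the constant $\frac12$ shows that $(\beta_0,0)$ is an interior point. The argument for (b) gives $V_0(r)/N\to\Pr[g>z]$, and Corollary 5 transfers this limit to $K_\varepsilon(r)$.

Finally, Hölder's inequality shows that (2) is at most $\min\{\|x\|_1:Ax=v\}$. Fix $a\in(0,1)$. By (14), a multiple of a point of $X_{aN,0}$ solves $Ax=v$ with
$$\|x\|_1\le(1+o(1))\,\beta N\cdot\frac{aN}{w(X_{aN,0})}.$$
The limit of $w(X_{aN,0})/(aN)$ as $N\to\infty$ tends to infinity as $a\to0$. Hence (2) is $o(N)$. ∎
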